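\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\prm}{\bm{\theta}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Convergence Proof for the Curvature-aided\\ Incremental Aggregated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Wai, Shi, Nedi\'c and Scaglione for the curvature-aided incremental aggregated gradient ({\sf CIAG}) method. A single induction shows that one scalar sequence dominates both the distance to the optimum and the length of the steps. The global linear rate and the asymptotic full gradient rate are then read off that sequence. The proof needs only Taylor's formula and the triangle inequality, and it allows larger step sizes and gives better rates than the earlier proofs. The printed statement of the theorem needs three corrections, and we show that each is necessary.
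\end{abstract}

\section{Introduction}
This paper concerns the finite sum problem
\begin{equation}\label{eq:opt}
\min_{\prm\in\RR^d}~F(\prm):=\sum_{i=1}^m f_i(\prm),
\end{equation}
with twice continuously differentiable components $f_i$ and a strongly convex sum $F$. For large $m$, the full gradient ({\sf FG}) method is costly, and one prefers to evaluate a single component per iteration. The incremental aggregated gradient ({\sf IAG}) method does so by reusing gradients that are up to $K$ iterations old. Its linear rate was established in \cite{gop}, and a short Lyapunov proof, with a step size proportional to $1/K$, was recently given in \cite{zhm}. The {\sf CIAG} method of Wai, Shi, Nedi\'c and Scaglione \cite{ciag} corrects the old gradients with old Hessians. The main theorem of \cite{ciag} says that it converges linearly, and asymptotically as fast \emph{per iteration} as the {\sf FG} bound.

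The proof in \cite{ciag} has three stages. It first expands the squared distance to the optimum, as in \cite{gop}. It then bounds the gradient error by past steps. These steps contain past errors, which are removed by a second, cruder estimate. The result is a delayed inequality with four nonlinear terms, of degrees $3/2$, $2$, $5/2$ and $4$, and the last stage is a general lemma on such inequalities. The journal version \cite[Section 4.1]{journal}, which is the closest work we know, has the same three stages with better constants. The analysis of a stochastic variant \cite{sucag} passes through the same four terms.

We instead compare the iterates directly with the solution of
\[
u_{k+1}=(1-\gamma\mu)u_k+\gamma c\,u_{k-K}^2,
\]
where $\gamma$ is the step size, $\mu$ is the strong convexity constant, and $c\,u_{k-K}^2$ will bound the gradient error. The main observation is that the inequality $u_{k+1}\le u_k$ says exactly that this error bound is at most $\mu u_k$. So the next step is short, which in turn keeps the next errors small. This closes an induction, and the second error estimate, the four-term inequality and the general lemma are no longer needed. Table~\ref{tab:com} compares the proofs.

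Several ingredients are borrowed. Treating an aggregated method as an inexact gradient method, with the error controlled by the last $K$ steps, follows \cite{gop}. The quadratic error bound for {\sf CIAG} is from \cite{ciag}, and stating the asymptotic rate through an upper bound sequence is from \cite{journal,sucag}. Majorizing an iteration by a scalar one goes back to Kantorovich's analysis of Newton's method; see \cite{ortega}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l||c|c}
\hline
 & \cite{ciag,journal} & This paper\\
\hline\hline
Nonlinear terms in the scalar recursion & 4 & 1\\
Separate estimates of the gradient error & 2 & 1\\
Step size bounds other than $2/(\mu+L)$ & 2 & 1\\
Iterations per guaranteed contraction & $2K+1$ & $K+1$\\
Asymptotic rate of $\|\prm^k-\prm^\star\|^2$ & $1-\frac{2\gamma\mu L}{\mu+L}$ & $(1-\gamma\mu)^2$\\
\hline
\end{tabular}
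\caption{The analyses of {\sf CIAG} from its initial point. Here $L$ is the Lipschitz constant of $\nabla F$. The rate on the right never exceeds the one on the left.}\label{tab:com}
\end{table}

\subsection{Notations and Preliminaries}
Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. A step size bound with zero denominator is read as $+\infty$. We use the elementary fact that, for an eventually positive sequence and $\ell\in[0,\infty]$,
\begin{equation}\label{eq:root}
a_{k+1}/a_k\to\ell\quad\Longrightarrow\quad a_k^{1/k}\to\ell .
\end{equation}

\section{The CIAG Method}
Let $\tau_i^k$ be the most recent iteration, up to and including $k$, at which $f_i$ was evaluated. The delays are bounded by an integer $K\ge1$, that is, $\max\{0,k-K\}\le\tau_i^k\le k$. Given $\prm^0$ and $\gamma>0$, the method computes, for $k\ge0$,
\begin{equation}\label{eq:ciag}
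\prm^{k+1}=\prm^k-\gamma\tilde{\bm g}^k,\qquad
\tilde{\bm g}^k:=\sum_{i=1}^m\Big(\nabla f_i(\prm^{\tau_i^k})+\nabla^2f_i(\prm^{\tau_i^k})(\prm^k-\prm^{\tau_i^k})\Big).
\end{equation}
As in the proofs of \cite{ciag,journal}, we take \eqref{eq:ciag} as the definition of the method. In particular, the memory initially holds the gradients and Hessians at $\prm^0$. It is convenient to put $\prm^j:=\prm^0$ for $j<0$.

\section{Convergence Analysis}
The assumptions are those of \cite{ciag}, except that the components need not be convex.

\begin{Assumption}\label{ass:h}
Each $\nabla^2f_i$ is $L_{H,i}$-Lipschitz on $\RR^d$. We write $L_H:=\sum_{i=1}^mL_{H,i}$.
\end{Assumption}
\begin{Assumption}\label{ass:l}
The gradient $\nabla F$ is $L$-Lipschitz on $\RR^d$.
\end{Assumption}
\begin{Assumption}\label{ass:mu}
The function $F$ is $\mu$-strongly convex for some $\mu>0$.
\end{Assumption}

Let $\prm^\star$ be the solution of \eqref{eq:opt}, and set $V(k):=\|\prm^k-\prm^\star\|^2$ and $\rho:=1-\gamma\mu$.

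\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{ass:h}--\ref{ass:mu} hold. Fix an integer $s\ge0$ and numbers $R>0$, $B\ge L+\mu$ with
\begin{equation}\label{eq:init}
V(s)\le R^2,\qquad\|\prm^{j+1}-\prm^j\|\le\gamma BR\quad(s-K\le j<s).
\end{equation}
Put $c:=\frac12L_H(\gamma KB)^2$, and suppose that the step size satisfies
\begin{equation}\label{eq:step}
\gamma\le\frac{2}{\mu+L}\qquad\text{and}\qquad cR<\mu .
\end{equation}
\begin{itemize}
\item[(a)] With $q:=\rho+\gamma cR\in[0,1)$,
\[
V(k)\le q^{2\lceil(k-s)/(K+1)\rceil}R^2\qquad\text{for all }k\ge s .
\]
\item[(b)] We have $\limsup_kV(k)^{1/k}\le\rho^2$ and, whenever the limit exists,
\begin{equation}\label{eq:rate}
\lim_{k\to\infty}\frac{V(k+1)}{V(k)}\le\rho^2\le1-2\gamma\frac{\mu L}{\mu+L}.
\end{equation}
If $\rho>0$, there is also a positive sequence with $u_s=R$, $V(k)\le u_k^2$ for $k\ge s$, and $u_{k+1}/u_k\to\rho$.
\end{itemize}
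\end{Theorem}

At $s=0$ the steps in \eqref{eq:init} are zero, so we may take $R=\sqrt{V(0)}$ and $B=L+\mu$. The condition $cR<\mu$ then reads
\begin{equation}\label{eq:step0}
\gamma<\frac1{K(L+\mu)}\sqrt{\frac{2\mu}{L_HV(0)^{1/2}}}.
\end{equation}
Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:orig} checks that the step sizes of \cite{ciag,journal} satisfy \eqref{eq:step}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Write $r_k:=\|\prm^k-\prm^\star\|$, $\Delta_k:=\|\prm^{k+1}-\prm^k\|$ and $\bm e^k:=\tilde{\bm g}^k-\nabla F(\prm^k)$.

We have $\nabla F(\prm^k)=\bm H(\prm^k-\prm^\star)$, where $\bm H$ is the average of $\nabla^2F$ over the segment from $\prm^\star$ to $\prm^k$. This symmetric matrix has its eigenvalues in $[\mu,L]$, and $\gamma L-1\le\rho$ by \eqref{eq:step}. Hence $\|\bm I-\gamma\bm H\|\le\rho$, and
\begin{equation}\label{eq:one}
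r_{k+1}\le\rho r_k+\gamma\|\bm e^k\|,\qquad\Delta_k\le\gamma\big(Lr_k+\|\bm e^k\|\big).
\end{equation}
Taylor's formula with integral remainder, applied to each $\nabla f_i$, and Assumption~\ref{ass:h} give
\begin{equation}\label{eq:err}
\|\bm e^k\|\le\sum_{i=1}^m\frac{L_{H,i}}2\|\prm^k-\prm^{\tau_i^k}\|^2\le\frac{L_H}2\big(\Delta_{k-K}+\dots+\Delta_{k-1}\big)^2 .
\end{equation}

\medskip\noindent\textbf{The majorant ---}
Define $u_k:=R$ for $k\le s$, and
\begin{equation}\label{eq:u}
u_{k+1}:=\rho u_k+\gamma c\,u_{k-K}^2\qquad(k\ge s).
\end{equation}
This sequence is nonnegative. It is nonincreasing by induction, because $u_{s+1}=qR\le u_s$ and the right side of \eqref{eq:u} is nondecreasing in $u_k$ and $u_{k-K}$. Since $\rho=1-\gamma\mu$, the inequality $u_{k+1}\le u_k$ is the same as
\begin{equation}\label{eq:key}
c\,u_{k-K}^2\le\mu u_k\qquad(k\ge s).
\end{equation}

\medskip\noindent\textbf{The induction ---}
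We claim that for every $k\ge s$,
\[
r_k\le u_k\qquad\text{and}\qquad\Delta_j\le\gamma Bu_j\quad(k-K\le j<k).
\]
For $k=s$ this is \eqref{eq:init}. If it holds for $k$, then each step in \eqref{eq:err} is at most $\gamma Bu_{k-K}$, so $\|\bm e^k\|\le c\,u_{k-K}^2$. Now \eqref{eq:one} and \eqref{eq:key} give
\[
r_{k+1}\le\rho u_k+\gamma c\,u_{k-K}^2=u_{k+1},\qquad
\Delta_k\le\gamma(L+\mu)u_k\le\gamma Bu_k ,
\]
which proves the claim for $k+1$.

\medskip\noindent\textbf{The two rates ---}
Since $u_k\le u_{k-K}\le R$, \eqref{eq:u} gives $u_{k+1}\le q\,u_{k-K}$ for $k\ge s$. Iterating yields $u_k\le q^{\lceil(k-s)/(K+1)\rceil}R$, which proves (a).

We also have $u_{j+1}\ge\rho u_j$ for all $j$, so $u_k\ge\rho^Ku_{k-K}$. If $\rho>0$, it follows that
\[
0\le\frac{u_{k+1}}{u_k}-\rho=\gamma c\,\frac{u_{k-K}^2}{u_k}\le\gamma c\,\rho^{-K}u_{k-K}\longrightarrow0 .
\]
If $\rho=0$, then \eqref{eq:u} is solved by $u_k=Rq^{2^n-1}$ with $n=\lceil(k-s)/(K+1)\rceil$. In both cases $u_k^{1/k}\to\rho$, so $\limsup_kV(k)^{1/k}\le\rho^2$. By \eqref{eq:root} this gives the first inequality in \eqref{eq:rate}. The two sides of the second differ by $\gamma\mu^2\big(\frac2{\mu+L}-\gamma\big)\ge0$. This proves (b). \qed

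\subsection{Step Size and Rate of the Original Theorem}\label{sec:orig}
For $W>0$, let
\[
\gamma_1(W):=\frac1{2K}\sqrt{\frac{\mu L}{L_H(L^2W^{1/2}+16L_H^2W^{3/2})(\mu+L)}},
\]
\[
\gamma_2(W):=\Big(\frac{\mu L}{8K^4L_H^2(L^4W+256L_H^4W^3)(\mu+L)}\Big)^{1/5}.
\]
As printed, \cite[Theorem 1]{ciag} takes any $s$ and $\epsilon>0$, sets $W=V(s)$, and assumes that $\gamma\le\epsilon+\min\{2/(\mu+L),\gamma_1(W),\gamma_2(W)\}$. It concludes that
\begin{equation}\label{eq:orig}
V(k)\le(1-\epsilon)^{\lceil(k-s)/(2K+1)\rceil}W\qquad(k\ge s)
\end{equation}
and that $\lim_kV(k+1)/V(k)\le p:=1-2\gamma\mu L/(\mu+L)$.

\medskip\noindent\textbf{Three necessary corrections ---}
Read literally, this statement is false in three respects. In each of them, the proof in \cite{ciag} addresses a narrower claim than the one printed.
\begin{enumerate}
\item The number $\epsilon$ cannot be chosen freely, since $V(1)/V(0)\to1$ as $\gamma\to0$. The proof in \cite{ciag} takes $\gamma$ below the minimum and obtains an $\epsilon$ that depends on $\gamma$. This is also how \cite{journal} states the result.
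\item The proof in \cite{ciag} treats only $s=0$. For $s>0$ the memory holds older iterates, and \eqref{eq:orig} can fail with $W=V(s)$; see Section~\ref{sec:ex}. We cover every $s$ by letting $W$ account for the memory.
\item The proof in \cite{ciag} assumes that $V(k+1)/V(k)$ has a limit. It need not, and its upper limit can exceed $1$; see Section~\ref{sec:ex}. The statement in \cite{journal} uses an upper bound sequence instead. Theorem~\ref{thm:main}(b) contains both versions.
\end{enumerate}

\begin{Corollary}[{\cite[Theorem 1]{ciag}}, corrected]\label{cor}
Let Assumptions~\ref{ass:h}--\ref{ass:mu} hold and fix $s\ge0$. Let $W=V(s)$ if $s=0$ or if the whole memory is refreshed at $\prm^s$, and let $W=\max_{s-2K\le j\le s}V(j)$ otherwise. Suppose that $W>0$ and $\gamma\le\min\{2/(\mu+L),\gamma_1(W)\}$. Then \eqref{eq:orig} holds with some $\epsilon\ge\gamma\mu/2$, and so do the conclusions of Theorem~\ref{thm:main}(b).
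\end{Corollary}

\begin{proof}
Take $R=\sqrt W$ and $B=2(L^2+4L_H^2R^2)^{1/2}\ge L+\mu$. Condition \eqref{eq:init} is trivial for $s=0$, and a full refresh reduces to this case by renumbering. In the remaining case, for $s-K\le j<s$ with $j\ge0$, the first inequality in \eqref{eq:err} gives $\|\bm e^j\|\le2L_HR^2$. So $\Delta_j\le\gamma(L+2L_HR)R\le\gamma BR$ by \eqref{eq:one}, and \eqref{eq:init} holds again. Finally,
\begin{equation}\label{eq:cR}
cR=2\gamma^2K^2L_H(L^2R+4L_H^2R^3),
\end{equation}
so $\gamma\le\gamma_1(W)$ implies $cR<\mu/2$. Theorem~\ref{thm:main} applies with $q\le1-\gamma\mu/2$, and we take $1-\epsilon=q^2$.
\end{proof}

\noindent\textbf{Comparison of constants ---}
The bound $\gamma_2$ is not needed, and the right side of \eqref{eq:step0} is at least $2\gamma_1(V(0))$. The contraction factor is no worse either. Since $q+\rho\le2$,
\[
q^2\le\rho^2+2\gamma cR\le p+4\gamma^3K^2L_H(L^2R+16L_H^2R^3),
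\]
and the factor obtained in the proof in \cite{ciag} is the right side plus two nonnegative terms.

The larger step sizes of \cite[Theorem 1]{journal} are also covered. By \eqref{eq:cR}, the first two of its three conditions say that $\gamma<2/(\mu+L)$ and $cR<\mu L/(\mu+L)$. They imply \eqref{eq:step} and $\rho>0$. Its conclusions follow, with contraction factor $\max\{p,q^2\}$ and upper bound sequence $u_k^2$.

\medskip\noindent\textbf{Existence of the limit ---}
The following supplement shows that the limit assumed in \cite{ciag} can fail to exist only when the method beats every linear rate. It is not used above, and is proved in Appendix~\ref{app}.

\begin{Proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm:main}, either $V(k)^{1/k}\to0$, or the limit in \eqref{eq:rate} exists.
\end{Proposition}

\section{A One-dimensional Example}\label{sec:ex}
One example justifies the second and third corrections. Let $d=1$, $m=K=2$, and
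\[
f_1(\theta)=\theta^2-\cos\theta,\qquad f_2(\theta)=\theta^2/2,\qquad\gamma=1/4 .
\]
Both components are convex, and $\theta^\star=0$, $\mu=2$, $L=4$, $L_H=1$. Thus $\gamma<\min\{2/(\mu+L),\gamma_1(W),\gamma_2(W)\}$ for all small $W$.

Evaluate $f_1$ at even iterations and $f_2$ at odd ones. Since $f_2$ is quadratic, $\tilde g^k$ is the linearization of $F'$ about the latest even iterate, evaluated at $\theta^k$. Put $h(x):=x-\gamma F'(x)=(x-\sin x)/4$. If $x$ is the iterate with index $2n$, then the next two iterates are
\[
h(x)=\frac{x^3}{24}+O(x^5)\qquad\text{and}\qquad h(x)+h'(x)\big(h(x)-x\big)=-\frac{x^3}{12}+O(x^5).
\]
From any sufficiently small nonzero initial point, the iterates are therefore nonzero and tend to $0$, and
\[
\frac{V(2n+1)}{V(2n)}\to0,\qquad\frac{V(2n+2)}{V(2n+1)}\to4 .
\]
So the limit in \eqref{eq:rate} does not exist, and it cannot be replaced by an upper limit. Moreover, for every large odd $s$ the step size condition holds with $W=V(s)$, yet $V(s+1)>V(s)$, contrary to \eqref{eq:orig}.

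\section{Conclusions}
Both convergence rates of the {\sf CIAG} method follow from one comparison with the recursion \eqref{eq:u}, whose monotonicity supplies the bound on the step lengths. This recovers the {\sf CIAG} theorem of \cite{journal} and the corrected theorem of \cite{ciag} under a weaker step size condition. We have not considered the accelerated method of \cite{journal} or the unbounded delays of \cite{sucag}.

\appendix
\section{Proof of Proposition~\ref{prop}}\label{app}
Alternatives of this kind are known for delay equations as Perron type theorems; see, e.g., \cite{pituk}. We give a direct proof, by perturbing the classical fact that the norm ratios in the power method for a symmetric matrix are nondecreasing.

Let $\bm x_k:=\prm^k-\prm^\star$, $\bm A:=\bm I-\gamma\nabla^2F(\prm^\star)$, and
\[
\bm w_k:=\bm x_{k+1}-\bm A\bm x_k=-\gamma\big(\nabla F(\prm^k)-\nabla^2F(\prm^\star)\bm x_k+\bm e^k\big).
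\]
Taylor's formula and the first inequality in \eqref{eq:err} give $\|\bm w_k\|\le3\gamma L_H\max_{k-K\le j\le k}r_j^2$. Since $\bm A$ is symmetric, for $k\ge1$ we have
\begin{equation}\label{eq:sym}
r_k^2=\langle\bm x_{k-1},\bm x_{k+1}-\bm w_k\rangle+\langle\bm w_{k-1},\bm x_k\rangle
\le r_{k-1}r_{k+1}+r_{k-1}\|\bm w_k\|+r_k\|\bm w_{k-1}\| .
\end{equation}

Suppose that $r_k^{1/k}\not\to0$, and choose $\lambda\in(0,1/2)$ such that $r_k/(2\lambda)^k$ is unbounded. Call $k\ge1$ \emph{good} if $r_k>0$ and $r_j\le\lambda^{j-k}r_k$ for all $j\le k$. For good $k$, \eqref{eq:sym} yields
\begin{equation}\label{eq:logcvx}
r_{k-1}r_{k+1}\ge(1-Cr_k)\,r_k^2,\qquad C:=6\gamma L_H\lambda^{-2K-3}.
\end{equation}
The sequence $r_k/(2\lambda)^k$ exceeds all its earlier values infinitely often, and $\sum_{k\ge0}r_k<\infty$ by Theorem~\ref{thm:main}(a). So we can choose such a record index $n\ge1$ with $C\sum_{k\ge n}r_k\le1/2$. Then $n$ is good and $r_n\ge2\lambda r_{n-1}$. Also, the products $P_k:=\prod_{j=n}^k(1-Cr_j)$ are nonincreasing and at least $1/2$.

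Write $t_k:=r_{k+1}/r_k$. If $n,\dots,k$ are all good, then \eqref{eq:logcvx} shows that $r_{n-1},\dots,r_{k+1}$ are positive and that
\[
t_k\ge(1-Cr_k)\,t_{k-1}\ge\dots\ge P_k\,t_{n-1}\ge\lambda .
\]
Hence $k+1$ is good. By induction every $k\ge n$ is good, and so $t_k/P_k$ is nondecreasing. As $P_k$ has a positive limit, $t_k$ has a limit in $(0,\infty]$. By \eqref{eq:root} and Theorem~\ref{thm:main}(b), this limit is at most $\rho$. Therefore $V(k+1)/V(k)=t_k^2$ converges. \qed

\end{document}
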